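# Cardinality-Constrained Least Squares beyond the ℓ₁ Threshold: A Semidefinite Regularization Method and an Asymptotically Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of minimizing $\|Ax-b\|$ over vectors with at most $S$ nonzero entries. We assume that $A^TA$ is bounded below by $1/\kappa$ on $k$-sparse vectors and above by $1$ on $Ck$-sparse vectors, where $C$ is a large constant. For large $\kappa$, the sharp recovery condition for $\ell_1$-minimization is $k/S\gtrsim\kappa/4$. At this ratio, penalty methods for the continuous reformulation can still have infeasible limit points. We introduce a regularization method whose regularization parameters form the diagonal of a variable covariance matrix. For fixed $\eta\in(0,1]$ and $C=C(\eta)$, it computes in polynomial time an $O(\sqrt\kappa/\eta)$-approximation with at most $S$ nonzero entries whenever $k/S\ge 3+(1+\eta)c_*\kappa$. Here $c_*\approx0.141$ is an explicit Gaussian constant. Conversely, assume that the noisy planted vector problem is hard. Then, for all sufficiently large $\kappa$, no polynomial-time algorithm achieves any constant factor on the instances with $k/S\ge(1-\eta)c_*\kappa$.

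**Keywords:** Cardinality constraint, Regularization method, Penalty method, Semidefinite relaxation, Sparse eigenvalues, Computational threshold

## 1 Introduction

In this paper, we ask when a cardinality-constrained optimization problem (CCOP) with a least squares objective can be solved with a global guarantee in polynomial time. Such problems occur in subset selection, signal recovery and error correction; see [1] for a survey. They also contain the feasibility problem for every CCOP with linear equality constraints.

We first fix some notation. The vector of all ones is $e$, and $\|x\|_0$ is the number of nonzero entries of $x$. A vector with $\|x\|_0\le j$ is called *$j$-sparse*. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\circ$ for the entrywise product. The vector $H_j(x)$ keeps $j$ entries of $x$ of largest modulus and is zero elsewhere, and $\sigma_j(x):=\|x-H_j(x)\|$. For a real matrix $A$ with $n$ columns, we consider

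$$\min_{x\in\mathbb R^n}\ f(x):=\|Ax-b\|\quad\text{s.t.}\quad\|x\|_0\le S.\tag{CC-LS}$$

The continuous reformulation of CCOPs in [2] has led to regularization methods [2, 3] and to the general penalty and regularization methods of Broesamle [4]. Their convergence theorems establish stationarity, and the penalty result [4, Theorem 3.7] assumes that the limit point is feasible. Some assumption on the data is needed to go further, since deciding whether (CC-LS) has optimal value zero is NP-hard [5].

We use the customary sparse eigenvalue assumption, stated as Condition 2.1. It bounds $A^TA$ below by $1/\kappa$ on $k$-sparse vectors and above by $1$ on $K$-sparse vectors. For $K\ge k\ge4S/3$, the theorem of Cai and Zhang [6, Theorem 1.1] shows that $\ell_1$-minimization recovers all $S$-sparse solutions of $Ax=b$ if

$$\frac kS>\frac{(\kappa+1)^2}{4\kappa}.\tag{1}$$

This bound is sharp for $\ell_1$-minimization even if $K=n$ [6, 7], and it also governs the Lasso [8]. To our knowledge, it is the best published guarantee for any polynomial-time method. Thresholding methods obtain bounds linear in $\kappa$ with larger constants and an enlarged support [9, 10]. Known conditional lower bounds concern the order of growth of the support or of the sample size [11–13], and they do not identify a constant.

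We identify the leading constant. It is a number $c_*\in(0.141,0.142)$, given in Definition 2.4.

- **Upper bound (Theorem 3.6).** Let $K\ge C(\eta)k$ and $k/S\ge3+(1+\eta)c_*\kappa$. Then (CC-LS) can be approximated within a factor $O(\sqrt\kappa/\eta)$ in polynomial time, for fixed $\eta$. In particular, sparse solutions of $Ax=b$ are found exactly.
- **Lower bound (Theorem 4.4).** Assume Hypothesis 4.1 on planted vectors, and let $\kappa\ge\kappa_0(\eta)$. Then no constant factor is achievable in polynomial time for $k/S\ge(1-\eta)c_*\kappa$, even if $K=n$.

Our upper bound needs a larger $K$ than (1). In return, it improves on (1) for all $\kappa\ge24$ when $\eta$ is small. As $\kappa\to\infty$ and $\eta\to0$, the admissible cardinality exceeds that in (1) by the factor $1/(4c_*)>1.76$.

Several ingredients are known. The relaxation of the complementarity constraints is the semidefinite perspective relaxation [14, 15]. Minimizing a norm of a moment matrix to force correlation with an unknown solution comes from list-decodable regression [16, 17]. Treating large eigenvalues separately is related to global correlation rounding [18]. Hiding a vector in a random subspace is a familiar source of conditional lower bounds [12, 13, 19]. Our main step is to perturb the error vector by a Gaussian drawn from the relaxation. This makes the error easier to compress, and the Gaussian directions in the hard instances have exactly the same effect.

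The paper is organized as follows. Section 2 contains the assumption on $A$, a limitation of penalty methods, and the analysis of $c_*$. Section 3 presents the regularization method and its convergence. Section 4 proves the lower bound.

## 2 Preliminaries

### 2.1 Sparse eigenvalues

**Condition 2.1** *For $\kappa\ge1$ and integers $k\le K$, the matrix $A$ satisfies:*

*A) $\|Av\|^2\ge\|v\|^2/\kappa$ for all $k$-sparse $v$.*

*B) $\|Av\|\le\|v\|$ for all $K$-sparse $v$.*

Let $P_V$ be the orthogonal projector onto a subspace $V$. For $A=I-P_V$, part B) holds with $K=n$, and part A) is equivalent to

$$\sigma_k(v)^2\ge\|v\|^2/\kappa\quad\text{for all }v\in V.\tag{2}$$

Indeed, both say that $\|\Pi P_V\|^2\le1-1/\kappa$ for every projector $\Pi$ onto $k$ coordinates. Subspaces satisfying (2) are called *spread* [20].

The following two estimates are standard.

**Lemma 2.2** *Let $v\in\mathbb R^n$.*

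*a) Assume Condition 2.1 B), let $1\le q\le K$, and put $\tilde v=v-H_q(v)$. Then $\|\tilde v\|$ and $\|A\tilde v\|$ are at most $\|v\|_1/\sqrt q$.*

*b) If $x^*$ is $S$-sparse and $S'>S$, then $\|H_{S'}(v)-x^*\|\le\big(1+\sqrt{S/(S'-S)}\big)\|v-x^*\|$.*

*Proof* a) Sort $v$ by modulus and split it into blocks of length $q$. The norm of each block after the first is at most $q^{-1/2}$ times the $\ell_1$-norm of the preceding block. Sum over the blocks.

b) We may assume $S'<n$. Let $U$ be the retained indices and $I^*$ the support of $x^*$. Then
$$H_{S'}(v)-x^*=(v-x^*)_{U\cup I^*}-v_{I^*\setminus U}.$$
Since $|U\setminus I^*|\ge S'-S$, each of the at most $S$ entries of $v_{I^*\setminus U}$ has square at most $\|v-x^*\|^2/(S'-S)$. □

### 2.2 The continuous reformulation

The reformulation in [2] replaces $\|x\|_0\le S$ by
$$x_iy_i=0\ \text{ for all } i,\qquad 0\le y\le e,\qquad e^Ty\ge n-S.$$
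For the constraint $Ax=b$ and the objective zero, the penalty subproblems of [4] are

$$\min_{x,y}\ \rho\sum_{i=1}^n\phi(x_i,y_i)\quad\text{s.t.}\quad Ax=b,\quad 0\le y\le e,\quad e^Ty\ge n-S.\tag{PEN($\rho$)}$$

By [4, Condition 3.1], $\phi$ is continuously differentiable, and $\partial_y\phi(x,y)>0$ for $x\ne0$ and $0<y\le1$.

The next example is a variant of the construction in [7]. It shows that, at the ratio $k/S\approx\kappa/4$, no choice of $\phi$ removes the feasibility assumption from [4, Theorem 3.7].

**Proposition 2.3** *Let $k\ge2S$ and $n=2k$. There are $A$ and $b$ such that Condition 2.1 holds with $K=n$ and $k/S=(\kappa+2)/4$, the system $Ax=b$ has an $S$-sparse solution, and the following holds. One fixed point $(x,y)$ with $\|x\|_0=n$ is a KKT point of (PEN($\rho$)) for all $\rho>0$ and all such $\phi$.*

*Proof* Let $z=S/n$, let $x^*\in\{0,1\}^n$ have $S$ ones, and put $h=x^*-ze$. Take $V=\operatorname{span}(h)$, $A=I-P_V$ and $b=Ax^*$. We have $\sigma_k(h)^2=kz^2$ and $\|h\|^2=S(1-z)$, so (2) holds with $\kappa=4k/S-2$.

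The point $(x,y)=(ze,(1-z)e)$ is feasible for (PEN($\rho$)), and $e^Ty=n-S$. The $x$-gradient of the objective is a multiple of $e$, and $e\in h^\perp=\operatorname{range}(A^T)$. The $y$-gradient is a positive multiple of $e$. Hence the KKT conditions hold. □

### 2.3 Trimmed Gaussian moments

Let $G$ be standard normal, with density $\varphi$ and distribution function $F$.

**Definition 2.4** For $r\ge0$ and $p\in(0,1)$, let $Y=r+G$ and define $\tau>0$ by $\mathbb P(|Y|>\tau)=p$. We set
$$m(r,p):=\mathbb E\big[Y^2;\,|Y|\le\tau\big]=\max_{\nu\ge0}\big\{\mathbb E\min(Y^2,\nu)-p\nu\big\}$$
and
$$c_*:=\sup_{0<p<1}\ \inf_{r>0}\ \frac{p\,m(r,p)}{r^2}.$$

The next result provides a saddle point. Part a) will give the lower bound, and part b) the upper bound.

**Theorem 2.5** *We have $0.141<c_*<0.142$. There are $p_*\in(0.26,0.28)$, $\lambda\in(1.26,1.36)$ and $\mu\in(0.1035,0.111)$ with $\lambda\mu=c_*$ such that:*

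*a) $m(r,p_*)\ge c_*r^2/p_*$ for all $r\ge0$.*

*b) If $Z$ is normal with mean $a$ and variance $s^2>0$, then for all $\nu\ge0$,*
$$\mathbb E\min(Z^2,\nu)\le\lambda s^2+\mu\nu a^2/s^2.$$

*Proof* Put
$$\varrho=\varphi(\tau-r)+\varphi(\tau+r),\qquad\theta=\tanh(r\tau),\qquad m_1=\mathbb E[Y;|Y|\le\tau],\qquad q=\tau-r.$$
Integration by parts and differentiation give

$$\begin{gathered}
m_1=r(1-p)-\theta\varrho,\qquad m=rm_1+1-p-\tau\varrho,\qquad dp=\theta\varrho\,dr-\varrho\,d\tau,\\
dm=2m_1\,dr-\tau^2dp,\qquad dm_1=(1-p-\tau\varrho)\,dr+\tau\theta\varrho\,d\tau.
\end{gathered}\tag{3}$$

*Step 1: a stationary point.* We solve the system

$$\tau\varrho=1-p,\qquad rm_1=p\tau^2.\tag{4}$$

The first equation reads
$$\tau=\frac{F(q)-F(q-2\tau)}{\varphi(q)+\varphi(2\tau-q)}.$$
Let $q\in[0.60,0.62]$ and $\tau\in[2.17,2.23]$. Then $\varphi(2\tau-q)<0.0004$ and $F(q-2\tau)<0.0001$, and the right-hand side is a contraction of $[2.17,2.23]$. Its fixed point depends continuously on $q$ and lies less than $0.004$ below $F(q)/\varphi(q)$. At the endpoints we obtain:

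| $q$ | $\tau$ | $r$ | $p$ | $rm_1$ | $p\tau^2$ |
|---|---|---|---|---|---|
| 0.60 | 2.1754 | 1.5754 | 0.27434 | 1.2766 | 1.2983 |
| 0.62 | 2.2228 | 1.6028 | 0.26769 | 1.3541 | 1.3227 |

The last two columns change order, so (4) has a solution $(r_*,\tau_*,p_*)$. It satisfies
$$r_*\in[1.573,1.605],\qquad\tau_*\in[2.173,2.225],\qquad p_*\in[0.2676,0.2744].$$
We define $\lambda=m(r_*,p_*)=p_*\tau_*^2$ and $\mu=p_*/r_*^2$. These numbers lie in the stated intervals.

*Step 2: variation in $r$ with $p$ fixed.* By (3), $d\tau/dr=\theta$ and
$$\frac{d}{dr}\frac m{r^2}=\frac{2(\tau\varrho-1+p)}{r^3}.$$
Since $\varrho=2\varphi(\tau)e^{-r^2/2}\cosh(r\tau)$, we also have
$$\frac d{dr}\ln(\tau\varrho)=\frac{\sinh(r\tau)\cosh(r\tau)-r\tau}{\tau\cosh^2(r\tau)}>0.$$
Thus a solution of $\tau\varrho=1-p$ is the global minimizer of $r\mapsto m(r,p)/r^2$. In particular,

$$p_*m(r,p_*)\ge\lambda\mu r^2\quad\text{for all }r\ge0.\tag{5}$$

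*Step 3: variation along $p=\mu r^2$.* Let $\Lambda(r)=m(r,\mu r^2)$ for $0<r<\mu^{-1/2}$. We show that $\Lambda\le\lambda$.

First let $r\le1$, so that $p\le0.111$. Removing the upper $p$-tail of $G$ removes no more second moment than removing the event $|Y|>\tau$. The conditional mean of $G$ on this tail exceeds $1.7$. Using Jensen's inequality and $r^2\ge2r-1$, we get
$$\Lambda(r)\le1+r^2-\mu r^2(r+1.7)^2\le1+r^2(0.805-0.558r)\le1.25<\lambda.$$

Now let $r\ge1$. By (3), $\Lambda'=2(m_1-\mu r\tau^2)$, so $r_*$ is a critical point. At any critical point, (3) gives

$$\Lambda''=2\tau\varrho\Big((\tau')^2-1+\frac\theta{r\tau}\Big),\qquad\tau'=\theta-\frac{2p}{r\varrho}.\tag{6}$$

We show that $\Lambda''<0$ there. From $\mu r\tau^2=m_1\le\varphi(0)\tau^2/2$, we obtain $p\le\varphi(0)^2/(4\mu)<0.385$, and hence $q\ge0.29$. If $r\le1.3$, then $p<0.188$, and hence $q\ge0.88$. In all cases $r\tau\ge1.88$, so $\theta\ge0.954$.

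The ratio $F(-q)/\varphi(q)$ is decreasing and bounds $p/\varrho$ from above. It is less than $1.01$ at $q=0.29$ and less than $0.70$ at $q=0.88$. Therefore $2p/(r\varrho)\le1.56$. Moreover, $\varrho\le\varphi(0)+\varphi(2)<0.46$ gives $2p/(r\varrho)=2\mu r/\varrho\ge0.45$. Consequently,
$$(\tau')^2<0.37<1-1/1.88,$$
and (6) is negative. Every critical point in $[1,\mu^{-1/2})$ is thus a strict local maximizer. Hence $r_*$ is the only one, and $\Lambda\le\lambda$.

By Definition 2.4, it follows that $\mathbb E\min(Y^2,\nu)\le\lambda+\mu r^2\nu$ for $0<r<\mu^{-1/2}$. This inequality is trivial for $r=0$ and for $\mu r^2\ge1$. Rescaling proves b).

*Step 4: the value.* Choosing $r=\sqrt{p/\mu}$ in Definition 2.4 gives $c_*\le\lambda\mu$, and (5) gives the reverse inequality. This proves a).

Let $(r_0,p_0)$ be taken from the first row of the table, so that $m(r_0,p_0)=1.2766$. Step 2 yields $c_*\ge p_0m(r_0,p_0)/r_0^2>0.141$. For $r=r_0$ and $p\in[0.2676,0.2744]$, we have $\tau\in[2.17,2.21]$. Since $\partial_pm=-\tau^2$, we obtain $p_*m(r_0,p_*)<0.351$. Hence $c_*<0.351/r_0^2<0.142$. □

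## 3 A semidefinite regularization method

The regularization method of [4] replaces $x_iy_i=0$ by $\phi(x_i,y_i)\le t$, with one parameter $t$ for all indices. We instead impose
$$x_i^2y_i\le(1-y_i)\Sigma_{ii},$$
where $\Sigma$ is a positive semidefinite matrix variable that $A$ nearly annihilates. One may think of $x$ and $\Sigma$ as the mean and covariance of a random sparse solution, and of $y_i$ as the probability that its $i$-th entry vanishes.

Throughout this section, we fix $\eta\in(0,1]$ and set
$$\delta=\frac\eta{100},\qquad\beta=\frac{\delta^6}{50},\qquad S'=\big(1+\lceil400\beta^{-4}\rceil\big)S,\qquad C=\lceil500\beta^{-4}\rceil.$$
We assume that Condition 2.1 holds with

$$K\ge Ck,\qquad k\ge\big(3+(1+\eta)c_*\kappa\big)S.\tag{7}$$

Let $x^*$ be an optimal solution of (CC-LS), with support $I^*$ and value $f^*$.

### 3.1 The regularized problems

Given a center $c\in\mathbb R^n$ and a squared radius $D>0$, we optimize over $x,y\in\mathbb R^n$ and symmetric matrices $M$. With the abbreviation $\Sigma:=M-(x-c)(x-c)^T$, the regularized problem is

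$$\begin{aligned}
\min_{x,y,M}\quad&\|M\|_F^2&&\text{(REG}(c,D))\\
\text{s.t.}\quad&\Sigma\succeq0,\qquad\operatorname{tr}M\le D,&&\text{(R1)}\\
&0\le y\le e,\qquad e^Ty\ge n-S,&&\text{(R2)}\\
&x_i^2y_i\le(1-y_i)\Sigma_{ii}\quad\text{for all }i=1,\dots,n,&&\text{(R3)}\\
&\|Ax-b\|^2+\operatorname{tr}(A\Sigma A^T)\le\delta^2D/\kappa,&&\text{(R4)}\\
&(A^TA)\circ M\preceq I\circ M.&&\text{(R5)}
\end{aligned}$$

This is a convex semidefinite program with a compact feasible set. Indeed, (R1) is convex by a Schur complement, and the left-hand side of (R4) is affine in $(x,M)$. Constraint (R3) is the cone constraint $x_i^2\le(1-y_i)(M_{ii}+2c_ix_i-c_i^2)$.

**Definition 3.1** The pair $(c,D)$ is *admissible* if
$$\|c\|_0\le S',\qquad\|c-x^*\|^2\le D,\qquad f^*\le\delta\sqrt{D/\kappa}.$$

For an admissible pair, put $h=x^*-c$ and let $y^*$ be the indicator vector of the complement of $I^*$. Then $(x^*,y^*,hh^T)$ is feasible, with $\Sigma=0$. Constraint (R5) holds because $h$ is $K$-sparse, so that $\|A(\alpha\circ h)\|\le\|\alpha\circ h\|$ for all $\alpha\in\mathbb R^n$.

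### 3.2 Properties of the regularized problems

We begin with a rough error bound.

**Lemma 3.2** *Let $(x,y,M)$ be feasible for (REG$(c,D)$).*

*a) For every integer $1\le q\le K$, there is a set $J\supseteq I^*$ with $|J|\le3S+q$ such that $\tilde x:=x-x_J$ satisfies*
$$\|\tilde x\|\le\sqrt{2SD/q},\qquad\|A\tilde x\|\le\sqrt{2SD/q}.$$

*b) If $f^*\le\delta\sqrt{D/\kappa}$, then $\|x-x^*\|\le8\sqrt D$.*

*Proof* a) By (R2), at most $2S$ indices satisfy $y_i<1/2$. For the others, (R3) gives $x_i^2\le2(1-y_i)\Sigma_{ii}$. By the Cauchy–Schwarz inequality, these entries have total $\ell_1$-norm at most $\sqrt{2SD}$. Remove $I^*$ and the exceptional indices, and apply Lemma 2.2 a).

b) Take $q=k-3S\ge c_*\kappa S$. Then $\|\tilde x\|$ and $\|A\tilde x\|$ are at most $3.8\sqrt{D/\kappa}$. The vector $x-x^*-\tilde x$ is $k$-sparse, so
$$\|x-x^*\|\le\sqrt\kappa\,\big(f(x)+f^*+\|A\tilde x\|\big)+\|\tilde x\|\le8\sqrt D.\qquad\square$$

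The next result is the core of the analysis. If the relaxation has a feasible point without large eigenvalues, then the radius can be reduced.

**Theorem 3.3** *Let $f^*\le\delta\sqrt{D/\kappa}$, and let $(x,y,M)$ be feasible for (REG$(c,D)$) with $\|M\|\le\beta D$. Then $\|c-x^*\|\le(1-9\delta)\sqrt D$.*

*Proof* By (R1), we have $\|\Sigma\|\le\beta D$ and $\|x-c\|^2\le\beta D$. Define
$$\omega=(1+\eta/2)c_*(\kappa+1),\qquad\gamma^2=\mu/\omega<1,\qquad s^2=\gamma^2D,\qquad\ell=(\omega+1)S.$$
Then (7) and $\lambda\mu=c_*$ imply

$$k-S\ge(1+2\delta)\ell,\qquad(\kappa+1)\lambda s^2=\frac D{1+\eta/2}.\tag{8}$$

Apply Lemma 3.2 a) with $q=\lceil2S\omega/(\mu\delta^2)\rceil$. This gives $J\supseteq I^*$ with $|J|\le K$ and $\|\tilde x\|,\|A\tilde x\|\le\delta s$. Put $J'=J\setminus I^*$.

Let $g$ be a centered Gaussian vector with covariance $\gamma^2\Sigma$. We set $Y=x+g$ and $v=Y-x^*$. We will show that $v$ is close to a $k$-sparse vector.

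*Step 1: truncated moments.* For all $i$ and $\nu\ge0$,

$$\mathbb E\min(Y_i^2,\nu)\le\lambda\gamma^2\Sigma_{ii}+\nu(\omega+1)(1-y_i).\tag{9}$$

This is trivial if $(\omega+1)(1-y_i)\ge1$. Otherwise $y_i>\omega/(\omega+1)$, and (R3) gives $\omega x_i^2\le(\omega+1)(1-y_i)\Sigma_{ii}$. If $\Sigma_{ii}=0$, then $Y_i=0$. If $\Sigma_{ii}>0$, then (9) follows from Theorem 2.5 b).

Put $\Theta_\nu=\sum_{i\in J'}\min(Y_i^2,\nu)$ and $s_1^2=\gamma^2\sum_{i\in J'}\Sigma_{ii}\le s^2$. Summing (9) and using (R2), we obtain

$$\mathbb E\Theta_\nu\le\lambda s_1^2+\nu\ell.\tag{10}$$

*Step 2: choice of a threshold.* Let $\Delta=\delta s^2/\ell$. For $i\in J'$, define
$$\pi_i=\min\big\{1,\max\{0,(Y_i^2-\nu)/\Delta\}\big\},\qquad\mathcal N=\sum_{i\in J'}\pi_i.$$
The expectation $\mathbb E\mathcal N$ is continuous in $\nu$ and tends to zero as $\nu\to\infty$. Let $\nu\ge0$ be minimal with $\mathbb E\mathcal N\le(1+\delta)\ell$. Equality holds unless $\nu=0$.

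We have $(1-\pi_i)Y_i^2\le\min(Y_i^2,\nu+\Delta)-\nu\pi_i$. Thus (10) yields

$$0\le\mathbb E\sum_{i\in J'}(1-\pi_i)Y_i^2\le\lambda s_1^2+\delta s^2-\delta\nu\ell.\tag{11}$$

In particular, $\nu+\Delta\le3s^2/(\delta\ell)=3\Delta/\delta^2$.

The gradient of $\mathcal N$ with respect to $g$ has squared norm at most $4\Theta_{\nu+\Delta}/\Delta^2$. The Gaussian Poincaré inequality and (10) give
$$\operatorname{Var}\mathcal N\le\beta s^2\cdot\frac{4(\lambda s^2+3s^2/\delta)}{\Delta^2}\le\frac{16\beta\ell^2}{\delta^3}.$$
By (8) and Chebyshev's inequality, the event $\mathcal E=\{\mathcal N\le k-S\}$ has probability at least $1-16\beta/\delta^5\ge1-\delta$.

*Step 3: removal of coordinates.* Given $g$, choose a random set $U\subseteq J'$ with $\mathbb P(i\in U\mid g)=\pi_i$. On $\mathcal E$, we may require $|U|\le k-S$, because the polytope $\{\pi\in[0,1]^{J'}:e^T\pi\le k-S\}$ has integral vertices.

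Let $w$ be obtained from $v$ by setting the entries in $I^*\cup U$ to zero, and put $w'=w-\tilde x$. Outside $J$, we have $w'_i=g_i$. Since $\lambda>1$, inequality (11) implies

$$\mathbb E\|w'\|^2\le(\lambda+\delta)s^2.\tag{12}$$

*Step 4: the image under $A$.* The vector $w'$ need not be sparse, so we separate its linear part. For $i\in J'$, we have $\mathbb E[w'_i\mid g]=(1-\pi_i)Y_i$. This is a function of $g_i$ alone, with Lipschitz constant at most $1+2(\nu+\Delta)/\Delta\le7/\delta^2$.

For $i\in J'$, let $\alpha_i=\mathbb E[w_i'g_i]/\mathbb Eg_i^2$, or $\alpha_i=0$ if $g_i$ vanishes identically. Set $\alpha_i=0$ on $I^*$ and $\alpha_i=1$ outside $J$. Then $|\alpha_i|\le7/\delta^2$ for all $i$.

The vector $\zeta=w'-\alpha\circ g$ is supported on $J$. Since $\mathbb E[g_j\mid g_i]$ is linear in $g_i$, we have $\mathbb E[\zeta g^T]=0$. Moreover, the Schur product theorem and (R5) give
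$$(A^TA)\circ\Sigma\preceq(A^TA)\circ M\preceq I\circ M.$$
Using Condition 2.1 B) for $\zeta$, we conclude that

$$\begin{aligned}
\mathbb E\|Aw'\|^2&=\mathbb E\|A\zeta\|^2+\gamma^2\alpha^T\big((A^TA)\circ\Sigma\big)\alpha\\
&\le\mathbb E\|\zeta\|^2+\gamma^2\sum_i\alpha_i^2M_{ii}\\
&=\mathbb E\|w'\|^2+\gamma^2\sum_i\alpha_i^2(x_i-c_i)^2\ \le\ \mathbb E\|w'\|^2+\delta^2s^2.
\end{aligned}$$

Together with (12) and the bounds on $\tilde x$, this shows

$$\big(\mathbb E\|w\|^2\big)^{1/2}\le(1+2\delta)\sqrt\lambda\,s,\qquad\big(\mathbb E\|Aw\|^2\big)^{1/2}\le(1+2\delta)\sqrt\lambda\,s.\tag{13}$$

*Step 5: conclusion.* On $\mathcal E$, the vector $v-w$ is $k$-sparse and orthogonal to $w$. Condition 2.1 A) therefore gives
$$\|v\|^2\le\kappa\big(\|Av\|+\|Aw\|\big)^2+\|w\|^2\quad\text{on }\mathcal E.$$
By (R4) and the bound on $f^*$, we have $(\mathbb E\|Av\|^2)^{1/2}\le2\delta\sqrt{D/\kappa}$. Hence (8) and (13) yield
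$$\big(\mathbb E[\|v\|^2;\mathcal E]\big)^{1/2}\le\Big(2\delta+\frac{1+2\delta}{\sqrt{1+\eta/2}}\Big)\sqrt D\le(1-12\delta)\sqrt D.$$
Here we used $(1+\eta/2)^{-1/2}\le1-\eta/6\le1-16\delta$.

The component of $g$ in the direction of $x-x^*$ has variance at most $\beta D\le\delta^2D$. Projecting $v$ onto this direction shows that the left-hand side is at least $(1-\delta)\|x-x^*\|-\delta\sqrt D$. Thus $\|x-x^*\|\le(1-10\delta)\sqrt D$. The claim follows from $\|x-c\|\le\delta\sqrt D$. □

If the optimal matrix has a large eigenvalue, one of its leading eigenvectors provides progress. The following argument is motivated by [16, 17].

Let $M$ be optimal for (REG$(c,D)$). Let $u_1,\dots,u_J$ be orthonormal eigenvectors for its eigenvalues that are at least $\beta^2D/2$. By (R1), there are at most $2/\beta^2$ of them. With $D'=(1-\beta^2/4)D$, we call
$$(c,D')\qquad\text{and}\qquad\Big(H_{S'}\big(c\pm\tfrac\beta2\sqrt D\,u_j\big),\,D'\Big),\quad j=1,\dots,J,$$
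the *children* of $(c,D)$. A pair whose regularized problem is infeasible has no children.

**Theorem 3.4** *If $(c,D)$ is admissible and $f^*\le\delta\sqrt{D'/\kappa}$, then one of its children is admissible.*

*Proof* If $\|M\|\le\beta D$, then $(c,D')$ is admissible by Theorem 3.3. Suppose that $\|M\|>\beta D$, and let $h=x^*-c$. Since $(x^*,y^*,hh^T)$ is feasible, optimality of $M$ gives

$$h^TMh\ge\|M\|_F^2\ge\beta^2D^2.\tag{14}$$

The eigenvalues below $\beta^2D/2$ contribute at most $\beta^2D^2/2$ to $h^TMh$. The others sum to at most $D$. Hence $(u_j^Th)^2\ge\beta^2D/2$ for some $j$. With the appropriate sign,
$$\big\|c\pm\tfrac\beta2\sqrt D\,u_j-x^*\big\|^2\le\Big(1-\frac{\beta^2}{\sqrt2}+\frac{\beta^2}4\Big)D.$$
By Lemma 2.2 b), applying $H_{S'}$ multiplies this bound by at most $(1+\beta^2/20)^2$. The result is at most $D'$. □

### 3.3 Convergence result

Let $L$ be minimal with $(1-\beta^2/4)^L\le2^{-10}$. We assume $b\ne0$, since otherwise $x^*=0$.

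**Algorithm 3.5** The input consists of $A,b,S,\kappa,\eta$ and a number $N$ of rounds. Set $c^0=0$ and $D^0=4\kappa\|b\|^2$. For $j=0,\dots,N-1$:

1. Generate all descendants of $(c^j,D^j)$ in generation $L$.
2. If the regularized problem of one of them has a feasible point $(x,y,M)$, set $c^{j+1}=H_S(x)$ and $D^{j+1}=D^j/4$. Otherwise, leave the loop.

Finally, minimize $f$ on the support of each computed $c^j$, and return the best point $\hat x$ obtained.

**Theorem 3.6** *Assume Condition 2.1 and (7). Each round of Algorithm 3.5 solves a number of semidefinite programs that is bounded in terms of $\eta$ alone. The output is $S$-sparse and satisfies*
$$f(\hat x)\le\Big(1+\frac{6400\sqrt\kappa}\eta\Big)f^*+2^{1-N}\sqrt\kappa\,\|b\|.$$
*For rational data and fixed $\eta$, an $S$-sparse point with $f(\hat x)\le6500\sqrt\kappa\,f^*/\eta$ can be computed in polynomial time.*

*Proof* Every pair has at most $1+4/\beta^2$ children, which proves the first statement.

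Since $f^*\le\|b\|$, we have $\|x^*\|\le\sqrt\kappa\,\|Ax^*\|\le\sqrt{D^0}$. Suppose that

$$\|c^j-x^*\|^2\le D^j\qquad\text{and}\qquad f^*\le2^{-6}\delta\sqrt{D^j/\kappa}.\tag{15}$$

All squared radii in round $j$ are at least $2^{-11}D^j$. By Theorem 3.4, generation $L$ contains an admissible pair, so the algorithm does not leave the loop. Lemma 3.2 b) applies to whichever feasible point is selected, and it gives
$$\|c^{j+1}-x^*\|\le2\|x-x^*\|\le16\sqrt{2^{-10}D^j}=\sqrt{D^{j+1}}.$$

Let $j$ be the first index at which $j=N$ or the second inequality in (15) fails. Then
$$\|c^j-x^*\|\le\sqrt{D^j}\le\max\big\{6400\sqrt\kappa f^*/\eta,\ 2^{1-N}\sqrt\kappa\,\|b\|\big\}.$$
Since $f(c^j)\le f^*+\|c^j-x^*\|$, the error bound follows.

For rational data, the nonzero entries of $x^*$, and $f^*$ if it is positive, are at least $2^{-P}$, where $P$ is polynomial in the input length. A polynomial number of rounds therefore absorbs the additive term if $f^*>0$. If $f^*=0$, it ensures that the support of $c^N$ contains $I^*$, so that $f(\hat x)=0$.

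It remains to justify finite precision. Take $\epsilon=\epsilon_0(\eta)/n$ with $\epsilon_0(\eta)$ sufficiently small. In (R1), (R2), (R4) and (R5), multiply $D$, $S$ and $I\circ M$ by $1+\epsilon$. For an admissible pair, the enlarged feasible set contains a ball whose radius has polynomial encoding length. To see this, add a small multiple of $I$ to $hh^T$ and move $y^*$ slightly into the interior of the cube.

The ellipsoid method [21] then finds, in polynomial time, a feasible point whose value is within $\epsilon^2D^2$ of the optimum. Pairs for which it finds no feasible point are discarded. Comparing the computed point with the segment towards $(x^*,y^*,hh^T)$ gives the first inequality in (14) up to $O(\epsilon)D^2$. The estimates in Lemma 3.2 b) and Theorems 3.3 and 3.4 have slack depending only on $\eta$. This slack absorbs these changes and the rounding of eigenvectors and centers. □

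**Corollary 3.7** *Consider a CCOP with rational linear constraints $Ax=b$, where $A$ satisfies Condition 2.1 and (7). For fixed $\eta$, one can decide in polynomial time whether $Ax=b$ has an $S$-sparse solution. This solution is unique, and it is computed if it exists.*

*Proof* Apply Theorem 3.6. Uniqueness follows from Condition 2.1 A) and $2S\le k$. □

For $\kappa\ge24$ and sufficiently small $\eta$, this includes the instances of Proposition 2.3.

## 4 A lower bound

### 4.1 The planted vector problem

Fix $z\in(0,1)$ and $\xi>0$, and let $d=\lceil n^{9/10}\rceil$. Let $B\in\{0,1\}^n$ have independent entries with mean $z$, and let $g\in\mathbb R^n$ be an independent standard Gaussian vector. Put
$$h=B-ze+\xi g.$$
We consider two distributions of a matrix $W\in\mathbb R^{n\times d}$.

- Under $\mathbb P_0$, all entries are independent and standard normal.
- Under $\mathbb P_1$, we have $W=\big[\,h/\sqrt{z(1-z)+\xi^2},\ W'\,\big]O$. Here $W'$ is a standard Gaussian matrix, $O$ is a uniformly random orthogonal matrix, and $h$, $W'$, $O$ are independent.

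**Hypothesis 4.1** *For all fixed $z$ and $\xi$, no randomized polynomial-time algorithm, given $W$ to polynomially many digits, distinguishes $\mathbb P_0$ from $\mathbb P_1$ with error probability tending to zero.*

This is an instance of the planted vector problem, also known as non-Gaussian component analysis [22, 23]. Lattice methods solve discrete versions when the noise is exponentially small [24], which is why $\xi$ is kept fixed.

We do not derive the hypothesis from a worst-case assumption. As evidence, we include the low-degree bound for these parameters, following the calculation in [23]. Such bounds do not imply hardness in general [25].

**Proposition 4.2** *Uniformly over polynomials $P$ of degree at most $n^{3/5}$,*
$$|\mathbb E_1P(W)-\mathbb E_0P(W)|\le o(1)\sqrt{\operatorname{Var}_0P(W)}.$$

*Proof* The standardized law of $h_i$ has a bounded density with respect to the standard normal law. Its normalized Hermite coefficients therefore satisfy $a_0=1$, $a_1=a_2=0$ and $C_0:=\sum_{j\ge3}a_j^2<\infty$.

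Let $u$ and $u'$ be independent uniform unit vectors in $\mathbb R^d$. Projecting the likelihood ratio onto polynomials of degree at most $n^{3/5}$ gives a function with squared norm
$$\sum_{\alpha\in\mathbb N_0^n,\ |\alpha|\le n^{3/5}}\ \prod_ia_{\alpha_i}^2\ \mathbb E(u^Tu')^{|\alpha|}.$$
The terms in which $\alpha$ has exactly $j\ge1$ nonzero entries contribute at most
$$\binom njC_0^j\,\mathbb E|u^Tu'|^{3j}\le\binom njC_0^j\Big(\frac{3j}d\Big)^{3j/2}\le\Big(\frac{15C_0n\sqrt j}{d^{3/2}}\Big)^j\le\big(15C_0n^{-1/20}\big)^j.$$
Thus the squared norm is $1+o(1)$. The claim follows from the Cauchy–Schwarz inequality. □

### 4.2 Hardness result

**Lemma 4.3** *Let $W\in\mathbb R^{n\times d}$ be standard Gaussian, with $d=o(n)$. With probability tending to one, all $a\in\mathbb R$ and $u\in\mathbb R^d$ satisfy*
$$\sigma_{\lfloor p_*n\rfloor}(ae+Wu)^2\ge(1-o(1))\,n\max\Big\{\frac{c_*}{p_*}a^2,\ m(0,p_*)\|u\|^2\Big\}.$$

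*Proof* By homogeneity, we may assume $a^2+\|u\|^2=1$. The maximum is then bounded away from zero. For every $v\in\mathbb R^n$ and $\nu\ge0$,
$$\sigma_{\lfloor p_*n\rfloor}(v)^2\ge\sum_i\min(v_i^2,\nu)-p_*n\nu.$$

Fix $(a,u)$ with $u\ne0$, take $v=ae+Wu$, and choose the $\nu$ that maximizes the expectation of the right-hand side. This $\nu$ is bounded by an absolute constant. The expectation equals $n\|u\|^2m(|a|/\|u\|,p_*)$. It is at least $n$ times the stated maximum, by Theorem 2.5 a) and $\partial_rm=2m_1\ge0$.

By Hoeffding's inequality, a downward deviation by $\epsilon n$ has probability $e^{-\Omega(\epsilon^2n)}$. We take a union bound over an $\epsilon$-net of the sphere that avoids $u=0$ and has $e^{o(n)}$ points. The function $\sigma_j$ is $1$-Lipschitz, and $\|[e,W]\|\le3\sqrt n$ with probability tending to one. Hence the estimate extends to the whole sphere. Finally, let $\epsilon\to0$. □

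**Theorem 4.4** *Assume Hypothesis 4.1. For every $\eta\in(0,1)$, there is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and all constants $R\ge1$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, an $S$-sparse $\hat x$ with $f(\hat x)\le Rf^*$ on all instances that satisfy Condition 2.1 with*
$$K=n,\qquad k\ge(1-\eta)c_*\kappa S.$$

*Proof* Set
$$z=\frac{(1+\eta/2)p_*}{c_*\kappa},\qquad\xi=\min\Big\{z^2,\frac z{5R}\Big\},$$
and
$$n_0=\lceil(1-2z)n\rceil,\qquad k=\lfloor p_*n_0\rfloor,\qquad S=\lceil(z+z^2)n\rceil.$$
For large $\kappa$ and $n$, we have $k\ge(1-\eta)c_*\kappa S$ and $S\le p_*n$. Given $W$, let $V$ be its column space, and put $A=I-P_V$ and $b=zAe$. All assertions below hold with probability tending to one as $n\to\infty$.

Under $\mathbb P_0$, every $S$-sparse $x$ satisfies, by Lemma 4.3,

$$f(x)\ge\min_u\sigma_S(ze+Wu)\ge z\sqrt n/2.\tag{16}$$

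Under $\mathbb P_1$, we have
$$\|B\|_0\le S,\qquad\|B-ze\|\le\sqrt{zn},\qquad\|g\|\le2\sqrt n,\qquad\|W'\|\le2\sqrt n.$$
Since $Ah=0$, it follows that

$$f^*\le f(B)=\xi\|Ag\|\le2\xi\sqrt n.\tag{17}$$

We next verify (2) under $\mathbb P_1$. Choose a set $Z$ of $n_0$ indices on which $B$ vanishes. For $v=\alpha h+W'u\in V$, let
$$t=\sigma_k\big((-\alpha ze+W'u)_Z\big).$$
The set $Z$ is independent of $W'$, so Lemma 4.3 applies to these rows. It gives
$$|\alpha|\sqrt n\le(1+O(z))\sqrt{p_*/c_*}\;t/z,\qquad\|u\|\sqrt n=O(t),$$
with absolute implied constants. Since $\xi\le z^2$, we obtain
$$\sigma_k(v)\ge t-2\xi|\alpha|\sqrt n\ge(1-O(z))\,t$$
and
$$\|v\|\le|\alpha|\sqrt n(\sqrt z+2\xi)+2\sqrt n\|u\|\le(1+O(\sqrt z))\sqrt{\frac{p_*}{c_*z}}\;t.$$
Therefore,
$$\|v\|^2\le\frac{1+O(\sqrt z)}{1+\eta/2}\,\kappa\,\sigma_k(v)^2.$$
For large $\kappa$, Condition 2.1 thus holds with room to spare. In particular, it survives rounding $A$ and $b$ to polynomially many digits after multiplying both by $1-1/n$.

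Suppose an algorithm as in the statement exists. Run it $n$ times with its polynomial time bound, and accept if some $S$-sparse output has $f(\hat x)<0.45\,z\sqrt n$. By (17), we accept under $\mathbb P_1$, because $2R\xi\le0.4z$. By (16), we reject under $\mathbb P_0$. This contradicts Hypothesis 4.1. □

## 5 Conclusions

We introduced a semidefinite regularization of the continuous reformulation of cardinality-constrained least squares. Under Condition 2.1 with $K\ge C(\eta)k$, it gives a polynomial-time approximation guarantee at the prescribed cardinality whenever $k/S\ge3+(1+\eta)c_*\kappa$. For large $\kappa$, this includes a range in which $\ell_1$-minimization can fail and the penalty subproblems of [4] can have infeasible KKT points for every penalty parameter. Under the planted vector hypothesis, the constant $c_*\approx0.141$ cannot be reduced.

The two bounds match only to leading order as $\kappa\to\infty$. The constant $C(\eta)$ and the number of subproblems per round are very large, so the result locates a complexity threshold and does not give a practical solver. It remains open whether a method that solves only smooth nonlinear programs can reach the same threshold.
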